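# Associative tensor norms and iterated tensor products of Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform, finitely generated tensor norm on Banach spaces that is associative in the sense of equivalent norms is shown to be equivalent to the injective or the projective norm. If it is isometrically associative, it equals one of them. For the first statement it suffices to test products of at most twelve factors, each equal to $B^r_{1,1}(\mathbb R)$ or $\mathring B^r_{\infty,\infty}(\mathbb R)$. The main tool is that every finite-dimensional normed space is almost isometrically complemented in the six-fold injective tensor power of $\ell_1$. Consequences for wavelets and spaces of dominating mixed smoothness are derived.

*Key words:* Tensor norms, associativity, injective and projective norm, Besov spaces, dominating mixed smoothness, complemented subspaces.

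*2020 MSC:* 46M05, 46B28, 46B07, 46E35.

## 1 Introduction

This paper is concerned with the brackets in an iterated tensor product. We prove that a uniform, finitely generated tensor norm $\alpha$ satisfies
$$(X\otimes_\alpha Y)\otimes_\alpha Z=X\otimes_\alpha (Y\otimes_\alpha Z) \tag{1.1}$$
with equivalent norms for all Banach spaces if and only if it is equivalent to the injective norm $\lambda$ or to the projective norm $\gamma$. If the norms in (1.1) always coincide, then $\alpha=\lambda$ or $\alpha=\gamma$.

The question is suggested by the work of Sickel and Ullrich [12]. They proved, among other things, that
$$B^{r_1}_{p,p}(\mathbb R)\otimes_\alpha\dots\otimes_\alpha B^{r_d}_{p,p}(\mathbb R)=S^{r_1,\dots,r_d}_{p,p}B(\mathbb R^d). \tag{1.2}$$
Here $\alpha=\gamma$ if $p=1$, and $\alpha$ is the $p$-nuclear norm $\alpha_p$ if $1<p<\infty$. For $p=\infty$ one takes $\alpha=\lambda$ and the closures of the test functions. In the remark following their Theorem 2.1 they observe that the brackets do not matter for the spaces they consider. But all factors in (1.2) have the same $p$. Which tensor norms allow us to omit the brackets when different values of $p$ occur? It turns out that the two endpoint spaces already exclude everything except $\lambda$ and $\gamma$.

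The associativity of $\lambda$ and $\gamma$ is classical, see [6]. We know of no earlier converse. The closest rigidity theorems known to us characterize the $L_p$-norms by their behaviour under tensor products, see Fernández-González, Palazuelos and Pérez-García [8] and Aubrun and Nechita [1]. Cabello Sánchez, Pérez-García and Villanueva [3] found uniformly complemented copies of the spaces $\ell_2^n$ in $c_0\otimes_\gamma c_0$. Our second main result shows that with six factors every finite-dimensional space occurs.

Several ideas in the proofs are borrowed. Testing a tensor norm on diagonal tensors is the method of limit orders, see Pietsch [11]. Lemma 3.1 uses the estimate for inner products known as Lindsey's lemma, cf. Chor and Goldreich [5]. Lemma 3.2 is modelled on the two-prover commitment scheme of Ben-Or, Goldwasser, Kilian and Wigderson [2]. Lemma 3.3 is a vector-valued form of an embedding from Varopoulos' theory of tensor algebras [13]. All three lemmas are proved in full.

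The function spaces are recalled in Appendix A, and our conventions on tensor norms in Appendix B. Quasi-Banach spaces are not treated.

### Notation

The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$; function spaces are complex. The norm of $x\in X$ is written $\|x|X\|$. The symbol $\mathbb E$ denotes the uniform average over a finite set, and $\mathbf 1_A$ the characteristic function of $A$. Unit vectors are denoted by $e_k$, and
$$\Delta_n:=\sum_{k=1}^n e_k\otimes e_k .$$
We call $X$ *$K$-complemented* in $Y$ if there are operators $J:X\to Y$ and $Q:Y\to X$ with $QJ=\mathrm{id}_X$ and $\|J\|\,\|Q\|\le K$. This relation passes to duals. It also passes to compositions and tensor products, where the constants multiply.

## 2 Main results

We first classify the associative tensor norms. Then we state the result on complemented subspaces on which the classification rests, and finally we return to (1.2). Throughout, a *tensor norm* is uniform and finitely generated.

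### 2.1 Iterated tensor products of Besov spaces

**Theorem 2.1 (Associative tensor norms)** *Let $\alpha$ be a tensor norm and $r\in\mathbb R$. The following assertions are equivalent.*

(a) *Formula (1.1) holds for all Banach spaces in the sense of equivalent norms.*

(b) *Let $m\le12$ and let each of $X_1,\dots,X_m$ be $B^r_{1,1}(\mathbb R)$ or $\mathring B^r_{\infty,\infty}(\mathbb R)$. Then all bracketings of $X_1\otimes_\alpha\dots\otimes_\alpha X_m$ yield equivalent norms.*

(c) *$\alpha$ is equivalent to $\lambda$ or to $\gamma$.*

*If the two norms in (1.1) coincide for all finite-dimensional spaces, then $\alpha=\lambda$ or $\alpha=\gamma$.*

For real scalars one reads $\ell_1$ and $c_0$ in (b). The theorem follows from a quantitative statement about sequence spaces.

**Theorem 2.2 (Stability)** *Let $\alpha$ be a tensor norm and $C\ge1$. Assume the following.*

(H) *If $m\le12$ and $X_1,\dots,X_m\in\{\ell_1^n,\ell_\infty^n:n\in\mathbb N\}$, then the norms of any two bracketings of $X_1\otimes_\alpha\dots\otimes_\alpha X_m$ differ at most by the factor $C$.*

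*Then either $\alpha\le C^{12}\lambda$ for all pairs of Banach spaces, or $\gamma\le C^{12}\alpha$ for all pairs of Banach spaces.*

**Remark** (i) No symmetry of $\alpha$ is assumed.

(ii) Neither space can be omitted in (b). The norm $\alpha_\infty$ equals $\lambda$ on $c_0\otimes c_0$, so all bracketings of powers of $c_0$ agree, and $\alpha_\infty$ is not equivalent to $\gamma$. It is not equivalent to $\lambda$ either, because $\alpha_\infty(\Delta_n,\ell_2^n,\ell_2^n)$ dominates the projection constant of $\ell_2^n$. The dual norm gives the corresponding example for $\ell_1$.

### 2.2 Complemented subspaces of tensor powers

**Theorem 2.3 (Universality)** *Let $X$ be a finite-dimensional normed space and $\varepsilon>0$. There is an $N\in\mathbb N$ such that $X$ is $(1+\varepsilon)$-complemented in each of the six-fold products*
$$\ell_\infty^N\otimes_\gamma\dots\otimes_\gamma\ell_\infty^N\qquad\text{and}\qquad \ell_1^N\otimes_\lambda\dots\otimes_\lambda\ell_1^N .$$

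**Corollary 2.4** *Let $r\in\mathbb R$. There is a constant $K$ such that every finite-dimensional complex normed space is $K$-complemented in the six-fold $\lambda$-power of $B^r_{1,1}(\mathbb R)$ and in the six-fold $\gamma$-power of $\mathring B^r_{\infty,\infty}(\mathbb R)$.*

**Remark** (i) If $\lambda$ and $\gamma$ are interchanged, one obtains the spaces in (1.2), which are isomorphic to $\ell_1$ and $c_0$.

(ii) It is essential for Theorem 2.1 that the number of factors does not depend on $X$. We do not claim that the numbers six and twelve are optimal.

### 2.3 Wavelets and spaces of dominating mixed smoothness

Let $(\psi_{j,k})_{j,k}$ be the spline wavelet system from Appendix A.

**Corollary 2.5** *Let $1<p<\infty$, $r\in\mathbb R$, and let $X$ be $B^r_{p,p}(\mathbb R)$ or $H^r_p(\mathbb R)$. Let $\alpha$ be a tensor norm satisfying condition (b) of Theorem 2.1. Then the functions $\psi_{j,k}\otimes\psi_{j',k'}$ do not form an unconditional basis of $X\otimes_\alpha X$. In particular, $X\otimes_\alpha X$ does not coincide with $S^{r,r}_{p,p}B(\mathbb R^2)$ or $S^{r,r}_pH(\mathbb R^2)$, respectively.*

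**Remark** (i) Within the range $1\le p\le\infty$, only the endpoint cases of (1.2) can therefore be produced by an associative tensor norm. In particular, $\alpha_p$ violates (b) for every $1<p<\infty$.

(ii) For $\lambda$ and $\gamma$ themselves the failure of unconditionality is classical, see Kwapień and Pełczyński [9]. For other tensor norms and unconditionality we refer to [4,7].

## 3 Proofs

### 3.1 Complemented subspaces of tensor powers

We pass from $X$ to the tensor power in three steps, through the following auxiliary spaces.

Let $S,T$ be finite sets, and let $\mathcal R$ be a nonempty family of nonempty rectangles $R=S_R\times T_R\subset S\times T$ with union $\Gamma$. An *atom* is a function $\sigma\otimes\tau$ such that $|\sigma|\le\mathbf 1_{S_R}$ and $|\tau|\le\mathbf 1_{T_R}$ for some $R\in\mathcal R$. Let $Y(\mathcal R)$ be $\mathbb K^\Gamma$ with the norm whose unit ball is the convex hull of the atoms. The unit vectors of $\mathbb K^\Gamma$ are atoms.

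**Lemma 3.1** *Let $\varepsilon>0$. Every finite-dimensional normed space $X$ is $(1+\varepsilon)^2$-complemented in some $Y(\mathcal R)$.*

**Proof.** *Step 1. Points of the unit ball as probability distributions.* Put $Z=\{\pm1\}$ and $\kappa=1$ in the real case, and $Z=\{\pm1,\pm i\}$ and $\kappa=1/2$ in the complex case. Then
$$\mathbb E_{\zeta\in Z}\,\zeta=0,\qquad \mathbb E_{\zeta\in Z}\,\zeta\,\mathrm{Re}(\bar\zeta z)=\kappa z,\quad z\in\mathbb K. \tag{3.1}$$
We may assume $X=\mathbb K^n$ and $\max_j|x_j|\le\|x|X\|$. Choose a finite subset $V$ of the unit ball with the following properties:

- $ZV=V$;
- the coordinates of all $v\in V$ have rational real and imaginary parts;
- the unit ball is contained in $(1+\varepsilon)$ times the absolutely convex hull of $V$.

Let $L:=Z\times\{1,\dots,n\}$. For $l=(\zeta,j)\in L$, $v\in V$ and $x\in X$ put
$$w_l:=\frac n\kappa\,\zeta e_j,\qquad f_l(x):=\frac{\kappa\,\bar\zeta x_j}{|L|},\qquad \mu_v(l):=\frac{1+\mathrm{Re}(\bar\zeta v_j)}{|L|}.$$
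Each $\mu_v$ is a probability distribution on $L$ with rational values. Direct calculation and (3.1) give
$$\sum_l f_l(x)\,w_l=x,\qquad \sum_l\mu_v(l)\,w_l=v,\qquad f_l(v)=\mathbb E_{\omega\in Z}\,\bar\omega\,\mu_{\omega v}(l). \tag{3.2}$$
Let $q$ be a common denominator of all $\mu_v(l)$. Choose maps $h_v:\mathbb Z_q\to L$ which carry the uniform distribution to $\mu_v$.

*Step 2. A matrix with small discrepancy.* For $k\in\mathbb N$ put $I:=\mathbb Z_q^{k+1}$ and
$$\beta(s,t):=s_0+t_0+\sum_{\nu=1}^k s_\nu t_\nu\in\mathbb Z_q,\qquad s,t\in I .$$
The function $\beta$ takes all values equally often. Let $\chi\neq1$ be a character of $\mathbb Z_q$ and let $|\sigma|,|\tau|\le1$ on $I$. The Cauchy–Schwarz inequality yields
$$\big|\mathbb E_{s,t}\,\sigma(s)\tau(t)\chi(\beta(s,t))\big|^2\le \mathbb E_{t,t'}\Big|\mathbb E_s\,\chi\Big(\sum_{\nu=1}^k s_\nu(t_\nu-t'_\nu)\Big)\Big|\le2^{-k}.$$
Indeed, the inner average vanishes unless all $t_\nu-t'_\nu$ belong to the proper subgroup $\ker\chi$.

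The function $u\mapsto w_{h_v(u)}$ on $\mathbb Z_q$ has mean value $v$, and its coordinates are bounded by $2n$. We expand these coordinates in characters. It follows that each coordinate of
$$\mathbb E_{s,t}\,\sigma(s)\tau(t)\,\big(w_{h_v(\beta(s,t))}-v\big)$$
has modulus at most $2nq\,2^{-k/2}$. Hence we can fix $k$ such that
$$\big\|\mathbb E_{s,t}\,\sigma(s)\tau(t)\,w_{h_v(\beta(s,t))}\,\big|X\big\|\le1+\varepsilon \tag{3.3}$$
for all $v\in V$ and all $|\sigma|,|\tau|\le1$.

*Step 3. The rectangles.* Identify $L$ with a set of nonzero elements of a finite field $\mathbb F$. Put $S=T:=\mathbb F^I\times\mathbb F^I$, with the standard bilinear form $\xi\cdot\eta$, and
$$\Gamma_l:=\{(\xi,\eta)\in S\times T:\ \xi\cdot\eta=l\},\qquad l\in L .$$
The group $G=GL(S)$ acts on $S\times T$ by $(\xi,\eta)\mapsto(g\xi,(g^{-1})^\top\eta)$. It maps rectangles to rectangles and preserves each $\Gamma_l$. The action on $\Gamma_l$ is transitive. To see this, extend $\xi$ by a basis of $\eta^\perp$, which is possible since $l\ne0$, and map the resulting basis to the standard one.

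For $v\in V$ define
$$\xi_s:=(e_s,0),\qquad \eta_{v,t}:=\big((h_v(\beta(s,t)))_{s\in I},\,e_t\big),\qquad R_v:=\{\xi_s\}_{s\in I}\times\{\eta_{v,t}\}_{t\in I}.$$
The $\xi_s$ are distinct, so are the $\eta_{v,t}$ for fixed $v$, and $\xi_s\cdot\eta_{v,t}=h_v(\beta(s,t))$. Thus $|R_v\cap\Gamma_l|=|I|^2\mu_v(l)$. By transitivity,
$$\mathbb E_{g\in G}\,\mathbf 1_{gR_v}=|I|^2\sum_l\mu_v(l)\,\frac{\mathbf 1_{\Gamma_l}}{|\Gamma_l|}. \tag{3.4}$$
Let $\mathcal R:=\{gR_v:g\in G,\ v\in V\}$. Since $\mathbb E_\omega\,\mu_{\omega v}(l)=1/|L|>0$, its union is $\Gamma=\bigcup_l\Gamma_l$.

*Step 4. The operators.* For $x\in X$ and $y\in Y(\mathcal R)$ put
$$Jx:=|I|^2\sum_l f_l(x)\,\frac{\mathbf 1_{\Gamma_l}}{|\Gamma_l|},\qquad Qy:=|I|^{-2}\sum_l\Big(\sum_{(\xi,\eta)\in\Gamma_l}y(\xi,\eta)\Big)w_l .$$
The first identity in (3.2) gives $QJ=\mathrm{id}_X$. The third one and (3.4) give
$$Jv=\mathbb E_{\omega\in Z}\,\mathbb E_{g\in G}\ \bar\omega\,\mathbf 1_{gR_{\omega v}},\qquad v\in V.$$
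This is an average of atoms, so $\|J\|\le1+\varepsilon$. Finally, the image under $Q$ of an atom on $gR_v$ is a vector of the form estimated in (3.3). Hence $\|Q\|\le1+\varepsilon$. $\square$

For finite sets $S,\Omega$ let $P(S,\Omega)$ be the space $\mathbb K^{S\times\Omega}$ with the norm $\max_{\xi}\sum_b|x(\xi,b)|$. We write $[\xi,b]$ for its unit vectors. Its unit ball is the convex hull of the vectors
$$\sum_{\xi\in S}\sigma(\xi)\,[\xi,a(\xi)],\qquad a:S\to\Omega,\quad|\sigma|=1. \tag{3.5}$$

In the next lemma the third factor encodes a choice of a rectangle $R$. The first two factors certify $\xi\in S_R$ and $\eta\in T_R$, while the resulting tensor does not reveal $R$.

**Lemma 3.2** *Let $\varepsilon>0$. Every space $Y(\mathcal R)$ is $(1+\varepsilon)$-complemented in*
$$\Pi:=P(S,\Omega)\otimes_\gamma P(T,\Omega)\otimes_\gamma P(\mathbb Z_q,\Omega),\qquad \Omega:=\mathbb Z_q^{\mathcal R},$$
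*provided $q$ is sufficiently large.*

**Proof.** *Step 1. The operators.* For $b=(b_R)_R\in\Omega$ put $\Sigma b:=\sum_Rb_R\in\mathbb Z_q$. For $\xi\in S$ let $\pi_\xi b$ arise from $b$ by setting to zero all coordinates $b_R$ with $\xi\in S_R$. For $\eta\in T$ define $\pi'_\eta b$ in the same way, using the sets $T_R$. The tensors
$$E(\xi,\eta,b):=[\xi,\pi_\xi b]\otimes[\eta,\pi'_\eta b]\otimes[\Sigma b,b],\qquad(\xi,\eta)\in\Gamma,\ b\in\Omega,$$
are distinct members of the product basis of $\Pi$. Let $t(\xi,\eta,b)$ be the coefficient of $E(\xi,\eta,b)$ in $t\in\Pi$. We define
$$Jy:=\frac q{|\Omega|}\sum_{(\xi,\eta)\in\Gamma}\ \sum_{b\in\Omega}y(\xi,\eta)\,E(\xi,\eta,b),\qquad (Qt)(\xi,\eta):=\frac1q\sum_{b\in\Omega}t(\xi,\eta,b).$$
Then $QJ$ is the identity.

*Step 2. The norm of $J$.* Let $\sigma\otimes\tau$ be an atom on $R$. Every $b\in\Omega$ can be written uniquely as $b=\rho+ue_R$ with $\Sigma\rho=0$ and $u\in\mathbb Z_q$. For $(\xi,\eta)\in R$ we have $\pi_\xi b=\pi_\xi\rho$ and $\pi'_\eta b=\pi'_\eta\rho$. Therefore
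$$J(\sigma\otimes\tau)=\mathbb E_{\rho\in\ker\Sigma}\Big(\sum_\xi\sigma(\xi)[\xi,\pi_\xi\rho]\Big)\otimes\Big(\sum_\eta\tau(\eta)[\eta,\pi'_\eta\rho]\Big)\otimes\Big(\sum_u[u,\rho+ue_R]\Big).$$
Each factor has norm at most one. Hence $\|J\|\le1$.

*Step 3. The norm of $Q$.* It suffices to consider a product of three vectors of the form (3.5),
$$t=\Big(\sum_\xi\sigma(\xi)[\xi,a(\xi)]\Big)\otimes\Big(\sum_\eta\tau(\eta)[\eta,a'(\eta)]\Big)\otimes\Big(\sum_u\vartheta(u)[u,b(u)]\Big).$$
Put $U:=\{u\in\mathbb Z_q:\Sigma b(u)=u\}$ and
$$S(u):=\{\xi:\pi_\xi b(u)=a(\xi)\},\qquad T(u):=\{\eta:\pi'_\eta b(u)=a'(\eta)\}.$$
Then, as functions on $\Gamma$,
$$Qt=\frac1q\sum_{u\in U}\vartheta(u)\,\big(\sigma\mathbf 1_{S(u)}\big)\otimes\big(\tau\mathbf 1_{T(u)}\big). \tag{3.6}$$

Suppose that $u\ne u'$ belong to $U$ and that $(S(u),T(u))=(S(u'),T(u'))$. Since $\Sigma b(u)\neq\Sigma b(u')$, there is an $R$ with $b(u)_R\ne b(u')_R$. For $\xi\in S(u)$ we have $\pi_\xi b(u)=a(\xi)=\pi_\xi b(u')$, which forces $\xi\in S_R$. In the same way $T(u)\subset T_R$. So the summand of (3.6) belonging to $u$ is an atom.

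At most $2^{|S|+|T|}$ elements $u\in U$ have no such partner $u'$, and each of their summands has norm at most $|\Gamma|$. Consequently
$$\|Q\|\le1+\frac{2^{|S|+|T|}\,|\Gamma|}{q},$$
and the numerator does not depend on $q$. $\square$

**Lemma 3.3** *Every space $P(S,\Omega)$ is $1$-complemented in $\ell_\infty^N\otimes_\gamma\ell_\infty^N$ for some $N$.*

**Proof.** Identify $\Omega$ with a set of characters of a group $G=\mathbb Z_2^k$; these are real-valued. We work in $\ell_\infty(S\times G)\otimes_\gamma\ell_\infty(S\times G)$ and put
$$(Jx)\big((\xi,g),(\xi',g')\big):=\delta_{\xi,\xi'}\sum_{\chi\in\Omega}x(\xi,\chi)\,\chi(g)\chi(g'),$$
$$Q(f\otimes f')(\xi,\chi):=\big(\mathbb E_g\,f(\xi,g)\chi(g)\big)\big(\mathbb E_g\,f'(\xi,g)\chi(g)\big).$$
Orthogonality of characters gives $QJ=\mathrm{id}$. The Cauchy–Schwarz and Bessel inequalities give $\|Q\|\le1$.

Let $x$ be as in (3.5) and write $\chi_\xi=a(\xi)$. Then $Jx$ is the average over $\epsilon\in\{\pm1\}^S$ of the tensor products of the functions $\epsilon_\xi\sigma(\xi)\chi_\xi(g)$ and $\epsilon_{\xi'}\chi_{\xi'}(g')$. Hence $\|J\|\le1$. $\square$

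**Proof of Theorem 2.3.** Combine Lemmas 3.1 and 3.2, and apply Lemma 3.3 to each of the three factors of $\Pi$. Since $\gamma$ is associative and $N$ may be enlarged in every factor, this proves the assertion for $\gamma$. For $\lambda$ apply it to $X'$ and pass to the duals. $\square$

**Proof of Corollary 2.4.** By Proposition A.1(i), the spaces $\ell_1^N$ and $\ell_\infty^N$ are $K_0$-complemented in $B^r_{1,1}(\mathbb R)$ and $\mathring B^r_{\infty,\infty}(\mathbb R)$, respectively, with $K_0$ independent of $N$. Take $K=2K_0^6$. $\square$

### 3.2 Diagonal tensors

In this subsection all spaces are finite-dimensional and $\alpha$ satisfies (H). The transposed norm $\alpha^t$ and the dual norm $\alpha'$ satisfy (H) with the same constant. Indeed, transposition reverses the order of the factors, and a bracketed $\alpha'$-product is the dual of the equally bracketed $\alpha$-product of the dual spaces.

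Let $D_n$ be $\mathbb K^n$ with the norm
$$\|x|D_n\|:=\alpha\Big(\sum_k x_k\,e_k\otimes e_k,\ \ell_1^n,\ \ell_\infty^n\Big),$$
and put $\varphi_\alpha(n):=\alpha(\Delta_n,\ell_1^n,\ell_\infty^n)$. By uniformity this norm is invariant under permutations, is monotone in the $|x_k|$, and is not changed by adding zero coordinates. In particular $\varphi_\alpha$ is nondecreasing and $1\le\varphi_\alpha(n)\le n$.

Averaging over simultaneous sign changes in both factors shows that the projection of $\ell_1^n\otimes_\alpha\ell_\infty^n$ onto its diagonal $D_n$ is contractive. We denote by $D_n^t$ the corresponding diagonal of $\ell_\infty^n\otimes_\alpha\ell_1^n$.

We shall use two elementary facts repeatedly. The norm of an operator on $\ell_1^n$ is attained at a unit vector. An operator from $X\otimes_\alpha Y$ to $\ell_\infty^n$ is contractive if its coordinates have the form $x'\otimes y'$ with $\|x'\|,\|y'\|\le1$.

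**Lemma 3.4** *There is a number $a(\alpha)\in[0,1]$ such that*
$$C^{-1}n^{a(\alpha)}\le\varphi_\alpha(n)\le C\,n^{a(\alpha)},\qquad n\in\mathbb N .$$

**Proof.** We write $\varphi=\varphi_\alpha$ and index the coordinates of $\mathbb K^{nm}$ by pairs $(i,j)$ with $i\le n$, $j\le m$. Consider
$$t:=\sum_{i,j}e_i\otimes e_{ij}\otimes e_{ij}\otimes e_i\ \in\ \ell_1^n\otimes\ell_1^{nm}\otimes\ell_\infty^{nm}\otimes\ell_\infty^n .$$

*Step 1. The bracketing $(12)(34)$.* The map $J_1:\ell_1^{nm}\to\ell_1^n\otimes_\alpha\ell_1^{nm}$, $e_{ij}\mapsto e_i\otimes e_{ij}$, is contractive. It has the contractive left inverse $x\otimes y\mapsto(\sum_ix_i)\,y$.

The map $J_2:\ell_\infty^{nm}\to\ell_\infty^{nm}\otimes_\alpha\ell_\infty^n$, $e_{ij}\mapsto e_{ij}\otimes e_i$, is contractive because
$$J_2y=\mathbb E_{\epsilon\in\{\pm1\}^n}\,(\epsilon_iy_{ij})_{i,j}\otimes(\epsilon_i)_i .$$
It has the contractive left inverse $y\otimes x\mapsto(y_{ij}x_i)_{i,j}$. Since $t=(J_1\otimes J_2)\Delta_{nm}$, the norm of $t$ in this bracketing equals $\varphi(nm)$.

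*Step 2. Two other bracketings.* Put $M:=\ell_1^{nm}\otimes_\alpha\ell_\infty^{nm}$ and $z_i:=\sum_je_{ij}\otimes e_{ij}$. Then $\|z_i|M\|=\varphi(m)$ and $t=\sum_ie_i\otimes z_i\otimes e_i$.

The operator $\ell_1^n\to\ell_1^n\otimes_\alpha M$, $e_i\mapsto e_i\otimes z_i$, has norm $\varphi(m)$. So the norm of $t$ in $(\ell_1^n\otimes_\alpha M)\otimes_\alpha\ell_\infty^n$ is at most $\varphi(m)\varphi(n)$.

Choose $z_i'\in M'$ of norm one with $z'_i(z_i)=\varphi(m)$. The operator $M\otimes_\alpha\ell_\infty^n\to\ell_\infty^n$, $z\otimes x\mapsto(z_i'(z)x_i)_i$, is contractive and maps $z_i\otimes e_i$ to $\varphi(m)e_i$. So the norm of $t$ in $\ell_1^n\otimes_\alpha(M\otimes_\alpha\ell_\infty^n)$ is at least $\varphi(m)\varphi(n)$.

*Step 3.* Now (H) yields
$$C^{-1}\varphi(n)\varphi(m)\le\varphi(nm)\le C\,\varphi(n)\varphi(m).$$
By Fekete's lemma along the powers of $2$ and by monotonicity, the limit $a(\alpha):=\lim_{n\to\infty}\log\varphi(n)/\log n$ exists. Iteration gives
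$$C^{-k}\varphi(n)^k\le\varphi(n^k)\le C^k\varphi(n)^k.$$
Take $k$-th roots and let $k\to\infty$. $\square$

**Proposition 3.5** *One has $a(\alpha)=0$ or $a(\alpha')=0$.*

**Proof.** Put $a:=a(\alpha)$, $b:=a(\alpha^t)$ and $H_n:=\sum_{k\le n}1/k$. We write $x^*$ for the nonincreasing rearrangement of $|x|$.

*Step 1.* We claim that
$$\alpha(\Delta_n,\ell_1^n,D_n)\le C\varphi_\alpha(n),\qquad \varphi_{\alpha^t}(n)\le C\,\alpha(\Delta_n,\ell_\infty^n,D_n^t). \tag{3.7}$$
Let $t:=\sum_{k\le n}e_k\otimes e_k\otimes e_k$. Since the diagonal is $1$-complemented, $\alpha(\Delta_n,\ell_1^n,D_n)$ is the norm of $t$ in $\ell_1^n\otimes_\alpha(\ell_1^n\otimes_\alpha\ell_\infty^n)$. The norm of $t$ in $(\ell_1^n\otimes_\alpha\ell_1^n)\otimes_\alpha\ell_\infty^n$ is at most $\varphi_\alpha(n)$, because $e_k\mapsto e_k\otimes e_k$ is contractive on $\ell_1^n$.

Similarly, $\alpha(\Delta_n,\ell_\infty^n,D_n^t)$ is the norm of $t$ in $\ell_\infty^n\otimes_\alpha(\ell_\infty^n\otimes_\alpha\ell_1^n)$. The norm of $t$ in $(\ell_\infty^n\otimes_\alpha\ell_\infty^n)\otimes_\alpha\ell_1^n$ is at least $\varphi_{\alpha^t}(n)$, because $x\otimes y\mapsto(x_ky_k)_k$ is contractive into $\ell_\infty^n$. Now (H) gives (3.7).

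*Step 2.* We show that
$$a\le\tfrac12\quad\Longrightarrow\quad b=0. \tag{3.8}$$
Let $a\le1/2$. From $x_k^*\,\varphi_\alpha(k)\le\|x|D_n\|$ and Lemma 3.4 we obtain
$$\|x|\ell_2^n\|\le C\,n^{1/2-a}H_n^{1/2}\,\|x|D_n\|.$$
Together with (3.7) this gives $\alpha(\Delta_n,\ell_1^n,\ell_2^n)\le C^3n^{1/2}H_n^{1/2}$.

Let $n$ be a power of $2$ and let $U$ be a real orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Then $(U\otimes U)\Delta_n=\Delta_n$. Moreover, $U$ has norm $n^{-1/2}$ from $\ell_1^n$ to $\ell_\infty^n$ and is an isometry of $\ell_2^n$. Hence
$$\alpha(\Delta_n,\ell_\infty^n,\ell_2^n)\le C^3H_n^{1/2}. \tag{3.9}$$
The identity $\ell_2^n\to\ell_1^n$ has norm $n^{1/2}$, so $\varphi_{\alpha^t}(n)\le C^3n^{1/2}H_n^{1/2}$. This shows $b\le1/2$. With $x^*_{n+1}:=0$ it follows that
$$\|x|D_n^t\|\le\sum_{k=1}^n(x_k^*-x_{k+1}^*)\,\varphi_{\alpha^t}(k)\le C\sum_{k=1}^n x_k^*\,k^{-1/2}\le C\,H_n^{1/2}\,\|x|\ell_2^n\| .$$
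Inserting this and (3.9) into the second inequality of (3.7), we get $\varphi_{\alpha^t}(n)\le C^5H_n$ for all powers $n$ of $2$. Thus $b=0$.

*Step 3.* If $a\le1/2$, then (3.8) gives $a(\alpha^t)=0$. Applying (3.8) to $\alpha^t$ then gives $a(\alpha)=0$.

Let $a>1/2$. The number $\alpha'(\Delta_n,\ell_\infty^n,\ell_1^n)$ is the norm of the trace on $\ell_1^n\otimes_\alpha\ell_\infty^n$. Projecting onto the diagonal and averaging over permutations, we see that it equals $n/\varphi_\alpha(n)$. Hence $a((\alpha')^t)=1-a<1/2$. Now (3.8), applied to $(\alpha')^t$, gives $a(\alpha')=0$. $\square$

### 3.3 Iterated tensor products

**Proof of Theorem 2.2.** *Step 1.* Assume $a(\alpha)=0$, so that $\varphi_\alpha(N)\le C$ for all $N$. Let $Z$ be finite-dimensional. Every $h\in\ell_1^N\otimes Z$ can be written as $h=(\mathrm{id}\otimes A)\Delta_N$, where $A:\ell_\infty^N\to Z$ has norm $\lambda(h)$. Therefore
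$$\alpha(h,\ell_1^N,Z)\le C\,\lambda(h,\ell_1^N,Z).$$
Let $W_m$ be the $m$-fold product $\ell_1^N\otimes_\alpha(\ell_1^N\otimes_\alpha(\cdots))$, bracketed from the right, and let $V_m$ be the $m$-fold injective product. By induction,
$$\|t|V_m\|\le\|t|W_m\|\le C^{m-1}\|t|V_m\| . \tag{3.10}$$

Let $X,Y$ be finite-dimensional and $\varepsilon>0$. For large $N$, Theorem 2.3 provides contractions $J_X:X\to V_6$ and $J_Y:Y\to V_6$ with left inverses of norm at most $1+\varepsilon$. By (3.10) these left inverses obey the same bound on $W_6$. For $h\in X\otimes Y$ put $t:=(J_X\otimes J_Y)h$. Using uniformity, then (H), then (3.10), we obtain
$$\alpha(h,X,Y)\le(1+\varepsilon)^2\,\alpha(t,W_6,W_6)\le(1+\varepsilon)^2\,C\,\|t|W_{12}\|\le(1+\varepsilon)^2\,C^{12}\,\|t|V_{12}\| .$$
Since $V_{12}=V_6\otimes_\lambda V_6$, the last norm is at most $\lambda(h,X,Y)$. Thus $\alpha\le C^{12}\lambda$ on finite-dimensional spaces.

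*Step 2.* If $a(\alpha)\neq0$, then $a(\alpha')=0$ by Proposition 3.5. Step 1 gives $\alpha'\le C^{12}\lambda$, and duality gives $\gamma\le C^{12}\alpha$ on finite-dimensional spaces.

In both cases the inequality extends to all Banach spaces, because $\alpha$, $\lambda$ and $\gamma$ are finitely generated. $\square$

**Proof of Theorem 2.1.** The associativity of $\lambda$ and $\gamma$ shows that (c) implies (a). Any two bracketings are connected by finitely many applications of (1.1) to subproducts. By uniformity, (a) therefore implies (b).

Assume (b). It involves only finitely many products and bracketings. By Proposition A.1(i), the spaces $\ell_1^n$ and $\ell_\infty^n$ are complemented in the respective Besov spaces with constants independent of $n$. Hence (H) holds with some $C$, and Theorem 2.2 gives (c).

If (1.1) is isometric for all finite-dimensional spaces, then (H) holds with $C=1$, and so $\alpha=\lambda$ or $\alpha=\gamma$. $\square$

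### 3.4 Wavelets

**Proof of Corollary 2.5.** By Theorem 2.1 we may assume $\alpha\in\{\lambda,\gamma\}$. By Proposition A.1, the functions $\psi_{0,1},\dots,\psi_{0,n}$ are equivalent to the unit vectors of $\ell_p^n$ and span a complemented subspace of $X$, uniformly in $n$. So it suffices to show that sign changes of the entries are not uniformly bounded on $\ell_p^n\otimes_\alpha\ell_p^n$. By duality we only need to treat $\lambda$, for all $1<p<\infty$.

The matrix with all entries equal to $1$ has $\lambda$-norm $n^{2/p}$. Let $n$ be a power of $2$. The $\lambda$-norm of a Hadamard matrix is its norm from $\ell_{p'}^n$ to $\ell_p^n$. For $p\ge2$ this is at most $n^{1/p}$, by interpolation. For $p\le2$ it is at most $n^{2/p-1/2}$, by factorization through $\ell_2^n$. The quotient of the two norms is thus unbounded.

The last assertion follows from Proposition A.1(iii). $\square$

## A Appendix - Distribution spaces

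Let $(\phi_j)_{j\ge0}$ be a smooth dyadic decomposition of unity on $\mathbb R$. For $1\le p\le\infty$, the space $B^r_{p,p}(\mathbb R)$ consists of the tempered distributions $f$ for which the sequence
$$\big(2^{jr}\,\|\mathcal F^{-1}[\phi_j\mathcal Ff]\,|L_p(\mathbb R)\|\big)_{j\ge0}$$
belongs to $\ell_p$. The space $\mathring B^r_{\infty,\infty}(\mathbb R)$ is the closure of $C_0^\infty(\mathbb R)$ in $B^r_{\infty,\infty}(\mathbb R)$, and $H^r_p(\mathbb R)$ is the Bessel potential space. For the spaces of dominating mixed smoothness see [12, Appendix A]. We use only the following facts, which are contained in [12, Prop. 2.8, Thm. 2.9].

**Proposition A.1** *Let $r\in\mathbb R$ and let $(\psi_{j,k})_{j\ge0,\,k\in\mathbb Z}$ be the orthonormal spline wavelet system of [12, Sect. 2.4], of an order greater than $|r|+1$.*

(i) *The map $f\mapsto(2^{j(r+1/2-1/p)}\langle f,\psi_{j,k}\rangle)_{j,k}$ is an isomorphism of $B^r_{p,p}(\mathbb R)$ onto $\ell_p$ if $1\le p<\infty$, and of $\mathring B^r_{\infty,\infty}(\mathbb R)$ onto $c_0$ if $p=\infty$.*

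(ii) *For $1<p<\infty$ the system is an unconditional basis of $H^r_p(\mathbb R)$, and $(\psi_{0,k})_k$ is equivalent there to the unit vector basis of $\ell_p$.*

(iii) *For $1<p<\infty$ the products $\psi_{j,k}\otimes\psi_{j',k'}$ form an unconditional basis of $S^{r,r}_{p,p}B(\mathbb R^2)$ and of $S^{r,r}_pH(\mathbb R^2)$.*

## B Appendix - Tensor products

General references are [6] and [10]. For $h=\sum_ix_i\otimes y_i\in X\otimes Y$ one puts
$$\lambda(h):=\sup_{\|x'\|,\|y'\|\le1}\Big|\sum_i x'(x_i)\,y'(y_i)\Big|,\qquad\gamma(h):=\inf\sum_i\|x_i|X\|\,\|y_i|Y\|,$$
$$\alpha_p(h):=\inf\ \big\|(\|x_i|X\|)_i\,\big|\ell_p\big\|\ \sup_{\|c|\ell_p\|\le1}\Big\|\sum_ic_iy_i\,\Big|Y\Big\|,\qquad1\le p\le\infty,$$
where the infima run over all finite representations of $h$.

**Definition B.1** *A tensor norm $\alpha$ assigns to each pair of Banach spaces a norm $\alpha(\cdot,X,Y)$ on $X\otimes Y$ with the following properties.*

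(i) *$\lambda\le\alpha\le\gamma$.*

(ii) *(Uniformity) For bounded operators $A:X\to X_1$ and $B:Y\to Y_1$,*
$$\alpha((A\otimes B)h,X_1,Y_1)\le\|A\|\,\|B\|\,\alpha(h,X,Y).$$

(iii) *(Finite generation) $\alpha(h,X,Y)$ is the infimum of $\alpha(h,M,N)$ over all finite-dimensional subspaces $M\subset X$, $N\subset Y$ with $h\in M\otimes N$.*

The norms $\lambda$, $\gamma$ and $\alpha_p$ are tensor norms. The completion of $X\otimes Y$ under $\alpha$ is denoted by $X\otimes_\alpha Y$. Two tensor norms are *equivalent* if they differ at most by a constant factor independent of the spaces.

Each bracketing of $X_1\otimes_\alpha\dots\otimes_\alpha X_m$ induces a norm on the dense subspace $X_1\otimes\dots\otimes X_m$. Formula (1.1), condition (b) and hypothesis (H) refer to these norms.

The transposed norm is defined by
$$\alpha^t\Big(\sum_ix_i\otimes y_i,X,Y\Big):=\alpha\Big(\sum_iy_i\otimes x_i,Y,X\Big).$$
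The dual norm is defined on finite-dimensional spaces by $X\otimes_{\alpha'}Y:=(X'\otimes_\alpha Y')'$ and is extended by (iii). Both are tensor norms, and $\lambda'=\gamma$, $\gamma'=\lambda$.
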